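\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dt}{\Delta}
\newcommand{\dt}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Prob}{Prob}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The Trade-off between Size and Accuracy in Semidefinite Relaxations
for Sums of Small Polynomials on a Box}
\author{Claude}
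\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately a semidefinite relaxation of a given size can minimize a sum of small polynomials over a box. The sparsity pattern is fixed but arbitrary, each summand has a prescribed range, the degree $d$ grows, and the feasible set of the relaxation does not depend on the objective. Suppose each summand has at most $k$ variables, $k\ge2$, and let $\dt_k$ be the least total range of a set of summands whose removal leaves treewidth less than $k$. The sparse sum of squares (SOS) relaxation with blocks of $k$ variables, which uses no chordal extension, achieves any fixed error above $\dt_k$ with size $O(d^k)$. We prove that every semidefinite relaxation achieving a fixed worst-case error below $\dt_k$ has size $\Omega((d/\log d)^{k+1})$. Thus the optimal exponent of $d$ is determined at all but finitely many errors, and sparse SOS relaxations attain it. We also find the corresponding optimal approximation ratios for constraint satisfaction over growing alphabets. In particular, Max-2-CSP on a class of graphs has semidefinite approximation schemes of polynomial size if and only if the class is fractionally treewidth-fragile. No complexity assumption is used.
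\end{abstract}

\noindent
{\bf Key words:} Polynomials, sum of squares (SOS), sparsity, treewidth, semidefinite lifts, integrality gap, constraint satisfaction

\section{Introduction}

Many polynomial optimization problems have an objective that is a sum of polynomials in a few variables each. In this paper we consider
\begin{equation}\label{prob}
f^*=\min_{x\in[-1,1]^n}\ f(x),\qquad f(x)=\sum_{i=1}^m f_i(x_{\Dt_i}),
\end{equation}
where the sets $\Dt_i\subset[n]$ form the {\it sparsity pattern} $\Dt$. We write $\|\Dt\|=\max_i|\Dt_i|$ and assume $\|\Dt\|\ge2$, since otherwise the problem is separable. A sparse sum of squares (SOS) relaxation certifies a lower bound $\gamma$ by writing $f-\gamma$ as a sum of SOS expressions, each in a small block of variables. The best such bound is computed by a semidefinite program (SDP).

There are two ways to choose the blocks. Waki et al.\ \cite{WKKM} use the cliques of a chordal extension of the pattern. The bounds then converge to $f^*$ \cite{Las}, but the cliques can be large. Nie and Demmel \cite{ND} proposed to omit the chordal extension. They use the sets $\Dt_i$ themselves, or, for dense polynomials, all subsets of a given cardinality. These relaxations can be far smaller, and they performed well in experiments. On the other hand, an example on a triangle in \cite{ND} shows that they need not converge. That paper ends by asking how the sparse representation should be chosen for the greatest efficiency.

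Two questions lie behind this. How much accuracy is lost by using small blocks? And could some other SDP of comparable size, sparse or not, lose less? We answer both in the worst case, for every fixed pattern and growing degree.

\medskip\noindent
{\bf Prior work}\,
Convergence rates of sparse SOS relaxations under the running intersection property were proved by Korda, Magron and R\'ios-Zertuche \cite{KMR}. Bienstock and Mu\~noz \cite{BM} gave linear programs whose size is exponential in the treewidth. Faenza, Mu\~noz and Pokutta \cite{FMP} showed that some $0/1$ sets of a given treewidth need SDP formulations of size exponential in the treewidth. Aboulker et al.\ \cite{AFHMS} proved bounds of this kind for linear formulations of correlation polytopes. These size lower bounds concern exact formulations.

If an error is allowed, treewidth is no longer the right parameter, because one can discard some summands as in Baker's method \cite{Bak}. Dvo\v r\'ak \cite{Dvo} introduced {\it fractional treewidth-fragility} to describe the graph classes where this works. Romero, Wrochna and \v Zivn\'y \cite{RWZ} proved that the Sherali--Adams relaxations give approximation schemes for maximum constraint satisfaction problems (Max-CSPs) on these classes. They conjectured that no other class of graphs has a polynomial time approximation scheme.

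The basic tool for bounding the size of arbitrary SDPs is due to Lee, Raghavendra and Steurer \cite{LRS}. From a function that is not a sum of squares of degree $k$ polynomials, they build matrices of positive semidefinite rank $\Omega((q/\log q)^{k/2})$, where $q$ is a size parameter. Kothari and Lin \cite{KL} recently strengthened this kind of theorem to obtain exponential bounds for CSPs. Hard functions usually come from parity equations \cite{Gri}. In this way Lauria and Nordstr\"om \cite{LN} proved SOS degree bounds linear in $N$ for cliques in $N$-partite graphs. Atserias, Bulatov and Dalmau \cite{ABD} combined parity equations with brambles to defeat local consistency algorithms.

\medskip\noindent
{\bf Our contributions}\,
Fix $\Dt$ and weights $w_1,\dots,w_m>0$. Let $\mathcal P_d$ be the set of all $f$ as in \eqref{prob} with $\deg f_i\le d$ and $0\le f_i\le w_i$ on the box. Call $H\subset[m]$ {\it $k$-thin} if the pattern $(\Dt_i)_{i\in H}$ has treewidth less than $k$. Define
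\begin{equation}\label{delta}
\dt_k=\dt_k(\Dt,w)=\min\Big\{\sum_{i\notin H}w_i:\ H\text{ is $k$-thin}\Big\}\qquad(k\ge\|\Dt\|),
\end{equation}
and put $\dt_k=+\infty$ for $k<\|\Dt\|$. These numbers decrease to $\dt_n=0$. Let $R(d,\eps)$ be the least size of a semidefinite relaxation whose error is at most $\eps$ on all of $\mathcal P_d$. Size means the total order of the matrix blocks. The feasible set may depend on $\Dt,w,d,\eps$ in any way, but not on $f$. Our main result, Theorem~\ref{main}, is that
\[
\dt_k<\eps<\dt_{k-1}\qquad\Longrightarrow\qquad
c\Big(\frac d{\log d}\Big)^k\ \le\ R(d,\eps)\ \le\ C\,d^k ,
\]
with $c,C>0$ depending only on $\Dt,w,\eps$. The upper bound is attained by the box version of the Nie--Demmel relaxation whose blocks are all the $k$-subsets of $[n]$.

So the best error is a step function of the size exponent, and its steps are given by \eqref{delta}. An SDP of size $d^{k+0.99}$ designed for one pattern is asymptotically no more accurate than a sparse SOS relaxation of size $O(d^k)$ that ignores the pattern. A chordal extension of the whole pattern is needed only at the last step, where $\dt_k=0$. The exponent is unchanged if the relaxation may be selected, after seeing $f$, from a list of $2^{d^{o(1)}}$ candidates. For Max-CSPs we obtain the exact optimal ratios (Theorem~\ref{csp}), and from them the analogue for SDP relaxations of the conjecture in \cite{RWZ} (Corollary~\ref{fragile}).

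The upper bound combines known techniques. The main work is the lower bound, where no constant factor may be lost in either the error or the exponent. Its core is Proposition~\ref{gap}. This gives a system of constraints in which only $k$-thin subsystems are solvable, although SOS reasoning at the full level $k$ regards every constraint as almost surely satisfied. We build it from a secret sharing scheme over finite fields.

\medskip\noindent
{\bf Outline}\,
Section~2 fixes the notation and the model of relaxations. Section~3 bounds the error of the sparse SOS relaxation, and Section~4 proves the matching bound for all SDPs. Section~5 gives examples and applications. Section~6 discusses what remains open.

\section{Preliminaries}

We write $\cS^R_+$ for the cone of real positive semidefinite matrices of order $R$, $A\bullet B=\tr(AB)$, $\|A\|_F$ for the Frobenius norm, and $|w|=\sum_iw_i$. For a signed measure $\nu$ on a finite set, $\nu(g)$ is the integral of $g$. If $\nu$ is a probability distribution, $\|g\|_\nu=\nu(|g|^2)^{1/2}$. Expectations over finite sets are uniform unless stated otherwise.

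\subsection{Semidefinite relaxations}

A {\it semidefinite relaxation of size $R$} is an arbitrary map $M:[-1,1]^n\to\cS^R_+$. It gives the lower bound
\[
f_M=\sup\{\gamma:\ f(x)-\gamma=W\bullet M(x)\text{ on }[-1,1]^n\text{ for some }W\succeq0\},
\]
and its {\it error} on $f$ is $f^*-f_M$. For an SOS relaxation, $M(x)$ is the direct sum of the moment and localizing matrices of the point $x$.

This is the usual factorization model \cite{GPT,LRS}, and it includes SDPs with auxiliary variables. Indeed, let $\mathcal Y$ be an affine section of $\cS^R_+$ containing a point $M(x)$ for each $x$. Suppose $f$ is relaxed by minimizing over $\mathcal Y$ an affine function $\ell_f$ with $\ell_f(M(x))=f(x)$. Slater's condition holds in the smallest face of $\cS^R_+$ containing $\mathcal Y$. So if the infimum $\gamma$ is finite, duality gives $W\succeq0$ with $\ell_f(Y)-\gamma=W\bullet Y$ on $\mathcal Y$. Hence $f_M\ge\gamma$.

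\subsection{Treewidth}

For $H\subset[m]$, let $G_H$ be the graph on $\bigcup_{i\in H}\Dt_i$ in which two vertices are adjacent when they lie in a common $\Dt_i$ with $i\in H$. Then $H$ is $k$-thin exactly when $G_H$ has a chordal extension whose cliques have at most $k$ vertices. The next lemma is ordinary dynamic programming.

\begin{lem}\label{elim}
Let $H$ be $k$-thin, and let $g_i(x_{\Dt_i})$, $i\in H$, be continuous functions on a product of compact metric spaces. If $\gamma\le\min\sum_{i\in H}g_i$, then $\sum_{i\in H}g_i-\gamma$ is a sum of nonnegative continuous functions of at most $k$ variables each.
\end{lem}
\begin{proof}
Follow a perfect elimination ordering of the chordal extension. At vertex $v$, let $u$ be the sum of the current terms that involve $x_v$. Its variables lie in a clique. Set aside the nonnegative function $u-\min_{x_v}u$, and keep $\min_{x_v}u$ as a new term. At the end a nonnegative constant remains.
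\end{proof}

A {\it bramble} is a family of connected vertex sets, any two of which intersect or are joined by an edge. We use the theorem of Seymour and Thomas \cite{ST}: a graph of treewidth at least $k$ has a bramble such that every set of at most $k$ vertices is disjoint from some member.

\subsection{Pseudo-expectations}

Let $Z=Z_1\times\cdots\times Z_n$ be a product of finite sets. A {\it $k$-junta} is a function of at most $k$ coordinates, and $\cJ_k(Z)$ is the linear span of the real $k$-juntas. A {\it pseudo-expectation of level $k$} is a signed measure $L$ on $Z$ with
\[
L(1)=1,\qquad L(g^2)\ge0\quad\text{for all }g\in\cJ_k(Z).
\]
A nonnegative $k$-junta is the square of a $k$-junta, so $L$ is nonnegative on it.

We also use the Efron--Stein decomposition $g=\sum_Tg_T$ for the uniform distribution on a product set \cite[Chapter~8]{OD}. The components are orthogonal, and $g_T$ depends only on the coordinates in $T$. If $g\in\cJ_k$, then $g_T=0$ for $|T|>k$.

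\section{The sparse SOS relaxation}

For $B\subset[n]$, let $\mathcal T_r(B)$ be the cone of polynomials
\[
\sum_{J\subset B}s_J(x_B)\prod_{v\in J}(1-x_v^2),
\]
where each $s_J$ is a sum of squares of polynomials of degree at most $r$ in each variable. For $\|\Dt\|\le k\le n$, the sparse SOS relaxation with blocks of $k$ variables is
\begin{equation}\label{sos}
f_{k,r}=\sup\Big\{\gamma:\ f-\gamma\in\sum_{|B|=k}\mathcal T_r(B)\Big\}.
\end{equation}
It is a semidefinite relaxation of size $\binom nk2^k(r+1)^k$. We bound its error by the polynomial kernel method, as used in \cite{LS,KMR}.

\begin{thm}\label{upper}
Let $\|\Dt\|\le k\le n$ and $r^2\ge26\|\Dt\|d^2$. Then every $f\in\mathcal P_d$ satisfies
\[
f^*-f_{k,r}\ \le\ \dt_k+26\,\|\Dt\|\,|w|\,\frac{d^2}{r^2}.
\]
\end{thm}
\begin{proof}
The Fej\'er--Korovkin kernel $J_r$ is an even nonnegative trigonometric polynomial of degree $r$ with $\int J_r=1$ and $\int J_r(\alpha)\cos\alpha\,d\alpha=\cos\frac\pi{r+2}$. All integrals are over $[-\pi,\pi]$. For $u\in C[-1,1]$ define
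\[
(\cK u)(\cos\theta)=\int u(\cos(\theta-\alpha))J_r(\alpha)\,d\alpha
=\int u(\cos\alpha)\,\frac{J_r(\theta-\alpha)+J_r(\theta+\alpha)}2\,d\alpha .
\]
This operator fixes constants, does not increase the supremum norm, and does not raise degrees. We apply it in every variable and still write $\cK$.

The last fraction is a polynomial of degree at most $r$ in $x=\cos\theta$, nonnegative on $[-1,1]$. By the Markov--Luk\'acs theorem it equals $s_0+(1-x^2)s_1$, where $s_0,s_1$ are sums of squares of polynomials of degree at most $r$. Multiplying over $v\in B$ and using Carath\'eodory's theorem, we get $\cK u\in\mathcal T_r(B)$ for every continuous $u(x_B)\ge0$.

If $u$ is univariate of degree at most $d$, Bernstein's inequality bounds the second derivative of $u(\cos\theta)$ by $d^2\|u\|_\infty$. Since $J_r$ is even and $\alpha^2\le\frac{\pi^2}2(1-\cos\alpha)$,
\[
\|\cK u-u\|_\infty\le\frac{\pi^2d^2}4\Big(1-\cos\frac\pi{r+2}\Big)\|u\|_\infty\le\frac{13d^2}{r^2}\|u\|_\infty .
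\]
So $\cK$ is within $\tau=13\|\Dt\|d^2/r^2\le\frac12$ of the identity on the polynomials in $x_{\Dt_i}$ of degree at most $d$ in each variable. Hence $f_i=\cK g_i$ for some polynomial $g_i(x_{\Dt_i})$ with $\|g_i-f_i\|_\infty\le2\tau w_i$.

Let $H$ attain the minimum in \eqref{delta}. Then $g_i+2\tau w_i\ge0$ for $i\notin H$, and
\[
\sum_{i\in H}g_i\ge f^*-\dt_k-2\tau\sum_{i\in H}w_i .
\]
Put $\gamma=f^*-\dt_k-2\tau|w|$. By Lemma~\ref{elim}, $\sum_{i=1}^mg_i-\gamma$ is a sum of nonnegative continuous functions of at most $k$ variables. Applying $\cK$ shows that $\gamma$ is feasible in \eqref{sos}.
\end{proof}

\begin{remark}\label{few}
The proof uses at most $n+m$ blocks: the maximal cliques of a chordal extension of $G_H$, and the sets $\Dt_i$ with $i\notin H$. In general these blocks do not have the running intersection property.
\end{remark}

\section{Lower bounds for general semidefinite relaxations}

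In this section we show that reducing the error below $\dt_k$ costs a further factor of about $d$ in size. The first three subsections construct a finite problem that is hard for pseudo-expectations of level $k$. The last two transfer it to polynomials and arbitrary SDPs.

\subsection{Sharing a vector among several parties}

Let $E$ be a finite set of {\it parties}, and let $\cA$ be a family of subsets of $E$. For probability distributions $\nu,\nu'$ on a finite product $\prod_{e\in E}\Omega_e$, write $\nu\approx_\eta\nu'$ if
\begin{equation}\label{close}
|\nu(gh)-\nu'(gh)|\le\eta\,\|g\|_\nu\|h\|_\nu
\end{equation}
whenever $g$ and $h$ are complex functions of the coordinates in $X$ and in $Y$, respectively, for some $X,Y\in\cA$. The case $X=Y$ is included. We use two rules.
\begin{enumerate}
\item[(R1)] Taking $g=h$ to be an indicator shows that the marginals on each $X\in\cA$ satisfy $(1-\eta)\nu_X\le\nu'_X\le(1+\eta)\nu_X$. Hence $\nu'\approx_{2\eta}\nu$ if $\eta\le\frac12$. Also, $\nu\approx_\eta\nu'\approx_{\eta'}\nu''$ implies $\nu\approx_{\eta+\eta'(1+\eta)}\nu''$.
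\item[(R2)] The relation $\approx_\eta$ is preserved by forming mixtures with the same weights on both sides, and by giving the parties additional independent data with the same law on both sides. Both facts follow from the Cauchy--Schwarz inequality. It is also preserved when each party applies a function to its own coordinate.
\end{enumerate}

All vector spaces in this subsection and the next are finite and over $\F_3$. Let $S$ be a nonempty subset of a vector space $V$. An {\it $\eta$-private sharing of $S$} consists of a vector space $U\supset V$, sets $S_e\subset U$ for $e\in E$, and distributions $\nu_s$ on $\prod_eS_e$ for $s\in S$, such that
\begin{enumerate}
\item[(a)] $\big(\sum_eS_e\big)\cap V\subset S$;
\item[(b)] $\sum_eu_e=s$ for every $u$ in the support of $\nu_s$;
\item[(c)] $\nu_s\approx_\eta\nu_{s'}$ for all $s,s'\in S$.
\end{enumerate}
Thus the local conditions $u_e\in S_e$ force the secret $s$ to lie in $S$, while tests of the form \eqref{close} learn almost nothing more about it.

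We begin with three parties. The sets below are of the type used by Kopparty to construct triangle-free pseudorandom graphs, following Alon \cite{Alo}; see also \cite{Con}.

\begin{lem}\label{three}
Let $E=\{1,2,3\}$ and let $\cA$ consist of the singletons. Then every $S$ has an $\eta$-private sharing for every $\eta>0$.
\end{lem}
\begin{proof}
First let $S=V\setminus\{0\}$. Embed $V$ in a field $\F$ of characteristic $3$ and large order $Q$. Let $\Tr:\F\to\F_3$ be the trace, $\omega=e^{2\pi\mathrm i/3}$ and $\psi(x)=\omega^{\Tr x}$. Take $U=\F^3$, identify $s\in V$ with $(0,0,s)$, and put
\[
I_e=\{x\in\F:\Tr x\equiv e \bmod 3\},\qquad S_e=\{y(1,x,x^2):\ x\in I_e,\ y\in\F^*\}.
\]
The sets $I_e$ are disjoint. So $0\notin S_1+S_2+S_3$ by the Vandermonde determinant, and (a) holds. To define $\nu_s$, choose $x_e\in I_e$ uniformly and independently, and set
\[
t_e=\prod_{e'\ne e}(x_e-x_{e'}),\qquad u_e=\frac s{t_e}(1,x_e,x_e^2).
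\]
Lagrange interpolation gives (b). For each $s$, the map $(x_e,t_e)\mapsto u_e$ is a bijection from $I_e\times\F^*$ to $S_e$. Let $\rho$ be the joint law of the pairs $(x_e,t_e)$, and let $\upsilon$ be uniform on $\prod_e(I_e\times\F^*)$. By (R1), property (c) follows for large $Q$ once we prove
\begin{equation}\label{unif}
\upsilon\approx_{O(Q^{-1/4})}\rho .
\end{equation}

{\it One party.} Given $x_1$, the differences $x_1-x_2$ and $x_1-x_3$ are independent and uniform among the elements of prescribed nonzero traces $\alpha,\alpha'$. The number of such pairs with product $t\ne0$ is
\[
\frac19\sum_{\lambda,\lambda'\in\F_3}\omega^{-\lambda\alpha-\lambda'\alpha'}\sum_{a\ne0}\psi(\lambda a+\lambda't/a)=\frac Q9+O(\sqrt Q),
\]
by Weil's bound $2\sqrt Q$ for Kloosterman sums \cite[Theorem~5.45]{LiN}. So each marginal of $\rho$ is pointwise within a factor $1+O(Q^{-1/2})$ of uniform. This settles the case $X=Y$.

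{\it Two parties.} We treat parties $1$ and $2$; the other pairs are identical. Extend $g(x_1,t_1)$ and $h(x_2,t_2)$ by zero to $\F^2$, and let $|g|_2,|h|_2$ be their Euclidean norms. Put $x=x_1$, $a=x_1-x_2$ and $t=t_1$. Then $x_3=x-t/a$ and $t_2=a^2-t$. Expanding the condition $x_3\in I_3$ in characters gives
\[
\rho(gh)=\frac9{Q^3}\sum_{\lambda\in\F_3}\zeta^\lambda T_\lambda,\qquad
T_\lambda=\sum_{x,t}\sum_{a\ne0}g(x,t)\,h(x-a,a^2-t)\,\psi(\lambda x-\lambda t/a),
\]
for a cube root of unity $\zeta$. In $T_0$ we may include $a=0$, since $I_1\cap I_2=\emptyset$. Up to a reflection, $T_0$ is then the bilinear form of convolution with a parabola. The nontrivial Fourier coefficients of a parabola are zero or Gauss sums, so
\[
\Big|T_0-Q^{-1}\sum g\sum h\Big|\le\sqrt Q\,|g|_2|h|_2 .
\]

For $\lambda\ne0$, absorb $\psi(\lambda x)$ into $g$ and take the Fourier transform in $x$. This gives $|T_\lambda|\le\max_{\beta\in\F}\|\Gamma_\beta\|\,|g|_2|h|_2$, where $\Gamma_\beta$ is the $Q\times Q$ matrix
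\[
\Gamma_\beta(t,t')=\sum_{a\ne0,\ a^2=t+t'}\psi(\beta a-\lambda t/a).
\]
Expand $\tr(\Gamma_\beta\Gamma_\beta^*)^2$. Its terms are indexed by one free row index $t$ and nonzero $a_1,\dots,a_4$ with $a_1^2+a_3^2=a_2^2+a_4^2$. The other row index is $t+a_2^2-a_1^2$. The sum over $t$ vanishes unless also $1/a_1+1/a_3=1/a_2+1/a_4$.

Given $a_1,a_3$, these two equations prescribe $A=a_2^2+a_4^2$ and $B=1/a_2+1/a_4$. The product $p=a_2a_4$ then satisfies $B^2p^2-2p=A$, and $a_2+a_4=Bp$. So there are at most four pairs $(a_2,a_4)$, and $\|\Gamma_\beta\|^4\le4Q^3$.

Finally, $|g|_2|h|_2\le Q^2\|g\|_\upsilon\|h\|_\upsilon$ and $9Q^{-4}\sum g\sum h=(1-1/Q)^2\upsilon(gh)$. Together these estimates prove \eqref{unif}.

{\it General $S$.} Enlarging $V$, we may assume $S\ne V$. For each $a\in V\setminus S$, share the nonzero vector $s-a$ independently as above, and let party $1$ add $a$ to its share. The combined shares lie in $(\F^3)^{V\setminus S}$, in which we embed $V$ diagonally. Each party's allowed set is the product of its allowed sets, shifted in the case of party $1$. If allowed shares sum to $s\in V$, then $s-a\ne0$ for all $a\notin S$. This gives (a), and (b) is clear. For (c), change the secret one factor at a time, use (R1) and (R2), and take $Q$ large.
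\end{proof}

We pass to more parties by letting the whole group simulate each of the three. This recursion is the player simulation method of Hirt and Maurer \cite{HM}. The privacy notion \eqref{close} is related to leakage resilience against colluding parties \cite{KMS}.

\begin{lem}\label{share}
Suppose $E\ne\emptyset$ and $X\cup Y\ne E$ for all $X,Y\in\cA$. Then every $S$ has an $\eta$-private sharing for every $\eta>0$.
\end{lem}
\begin{proof}
We use induction on $|\cA|$. If $|\cA|\le2$, some party lies in no member of $\cA$. Give it the secret, with allowed set $S$, and give the others the allowed set $\{0\}$.

Otherwise split $\cA$ into nonempty families $\cA_1,\cA_2,\cA_3$, and assume $\eta\le\frac12$. Take an $\eta$-private sharing of $S$ from Lemma~\ref{three}, with space $U$, sets $S^1,S^2,S^3$ and distributions $\pi_s$. For $l=1,2,3$, induction gives a sharing of $S^l\subset U$ among $E$ that is $\eta$-private for $\cA\setminus\cA_l$. Denote its space by $U\oplus U_l$ and its sets by $S^l_e$. In $U\oplus U_1\oplus U_2\oplus U_3$ put
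\[
S_e=S^1_e+S^2_e+S^3_e .
\]
To share $s$, draw $(u^1,u^2,u^3)$ from $\pi_s$, share each $u^l$ independently by the $l$-th inner sharing, and let each party add its three pieces.

Property (b) is clear. If allowed shares sum to an element of $V$, then the component of the sum in each $U_l$ vanishes. So the $l$-th pieces sum to an element of $U$, which lies in $S^l$. The total therefore lies in $S$, and (a) holds.

For (c), we may let each party see its three pieces separately. Let $P_s$ be their joint law. We prove \eqref{close} for $P_s,P_{s'}$ with $O(\eta)$ in place of $\eta$, which is enough. By symmetry there are two cases.

{\it Case 1: $X,Y\in\cA_1$.} Both sets are coalitions of the second and third inner sharings. By (R1) and (R2), replacing $u^2,u^3$ by fixed secrets costs $O(\eta)$. The resulting law depends on $s$ only through the law of $u^1$. When $s$ changes, that law changes pointwise by a factor in $[1-\eta,1+\eta]$. This proves the case. In particular, the norm of a function of any one coalition depends on $s$ only by a factor $1+O(\eta)$.

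{\it Case 2: $X\in\cA_1$, $Y\in\cA_2$.} Replacing $u^3$ by a fixed secret costs $\eta$. Call the resulting law $P'_s$. Let $\xi$ consist of the first pieces of the parties in $Y$, the second pieces of the parties in $X$, and all third pieces. By (R1), the conditional law of $\xi$ given $u^1,u^2$ has the form
\[
a(u^1,\xi)\,b(u^2,\xi)\,\lambda(\xi),\qquad 1-\eta\le a,b\le1+\eta,
\]
for a fixed distribution $\lambda$. Given $(u^1,u^2,\xi)$, the function $g$ depends only on the first pieces and $h$ only on the second. So they are conditionally independent, with conditional means of the form $G(u^1,\xi)$ and $H(u^2,\xi)$. Therefore
\[
P'_s(gh)=\sum_\xi\lambda(\xi)\,\pi_s\big((aG)(bH)\big).
\]
Apply the privacy of $\pi_s$ for each $\xi$, and then the Cauchy--Schwarz and Jensen inequalities:
\[
|P'_s(gh)-P'_{s'}(gh)|\le\eta\sum_\xi\lambda(\xi)\|aG\|_{\pi_s}\|bH\|_{\pi_s}
\le\eta\,\frac{1+\eta}{1-\eta}\,\|g\|_{P'_s}\|h\|_{P'_s}.
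\]
By Case 1 and (R1), the norms of $g$ and $h$ under $P_s,P'_s,P_{s'},P'_{s'}$ agree up to factors $1+O(\eta)$. This completes the proof.
\end{proof}

\subsection{The complete pattern}

The next proposition gives an unsolvable system of pairwise constraints on $N$ variables that looks almost solvable at level $N-1$. No higher level is possible, since a pseudo-expectation of level $N$ is a probability distribution.

\begin{pro}\label{clique}
Let $N\ge3$ and $\eta_0>0$. There are finite sets $Z_1,\dots,Z_N$, functions $\phi_{ab}:Z_a\times Z_b\to\{0,1\}$ for $a<b$, and a pseudo-expectation $L$ of level $N-1$ on $Z=\prod_aZ_a$, such that
\[
\sum_{a<b}\phi_{ab}\ge1\ \text{ on }Z,\qquad L(\phi_{ab})\le\eta_0\ \text{ for all }a<b.
\]
\end{pro}
\begin{proof}
{\it Step 1: the constraints.} Let $E$ be the set of two-element subsets of $[N]$, and let $\cA$ consist of the sets $X_a=\{e\in E:a\notin e\}$. For $a\ne b$, the union $X_a\cup X_b$ omits exactly the pair $ab$. Let $V$ have a basis consisting of vectors $\mathbf v_e$, $e\in E$, and one more vector. By Lemma~\ref{share}, $S=V\setminus\{0\}$ has an $\eta$-private sharing $(U,S_e,\nu_s)$, where $\eta$ will be chosen at the end. Put
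\[
Z_a=\Big\{(z_{ab})_{b\ne a}\in U^{N-1}:\ \sum_{b\ne a}z_{ab}=0\Big\},
\]
and define the linear map $\partial:Z\to U^E$ by $(\partial z)_{ab}=z_{ab}+z_{ba}$. Let $\phi_{ab}(z)=1$ when $(\partial z)_{ab}\notin S_{ab}$, and $\phi_{ab}(z)=0$ otherwise. The coordinates of $\partial z$ sum to $0\in V\setminus S$. So some $\phi_{ab}(z)$ equals $1$, by property (a).

Changing only $z_a$ changes $\partial z$ by an arbitrary vector with zero sum supported on the pairs containing $a$. This has two consequences. First, the image of $\partial$ is $\{u:\sum_eu_e=0\}$. Second, if a function on $Z$ is invariant under $\cN=\ker\partial$ and does not depend on $z_a$, then it is a function of $(\partial z)_{X_a}$.

{\it Step 2: a signed measure.} For $\sigma\in\{0,1\}^E$ write $\sigma\mathbf v=(\sigma_e\mathbf v_e)_e\in U^E$. For $\sigma\ne0$, put $s(\sigma)=\sum_e\sigma_e\mathbf v_e\in S$. Draw $u$ from $\nu_{s(\sigma)}$, and then draw $z$ uniformly from $\partial^{-1}(u-\sigma\mathbf v)$. Let $P_\sigma$ be the law of $z$, and put
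\[
D=\sum_{\sigma\ne0}(-1)^{|\sigma|+1}P_\sigma .
\]
Then $D(1)=1$, and all these measures are invariant under $\cN$. We regard functions on $U^E$ as functions on $Z$ through $\partial$. We claim that if $G$ depends only on $u_{X_a}$ and $H$ only on $u_{X_b}$, where $a=b$ is allowed, then
\begin{equation}\label{key}
|D(GH)-\nu_s(GH)|\le\eta\sum_{\sigma\ne0}\|G\|_{P_\sigma}\|H\|_{P_\sigma}\qquad\text{for every }s\in S.
\end{equation}
Indeed, let $m(\sigma)$ be the mean of $(GH)(u-\sigma\mathbf v)$ under $\nu_s$. Property (c) gives $|P_\sigma(GH)-m(\sigma)|\le\eta\|G\|_{P_\sigma}\|H\|_{P_\sigma}$ for $\sigma\ne0$. Also, $m(\sigma)$ does not depend on $\sigma_e$ when $e\notin X_a\cup X_b$. Hence $\sum_{\sigma\ne0}(-1)^{|\sigma|+1}m(\sigma)=m(0)=\nu_s(GH)$, which proves \eqref{key}.

Since $N\ge3$, each pair $e$ lies in some $X_a$. Take $G$ to be the indicator of $u_e\notin S_e$, and $H=1$. Then $\nu_s(G)=0$, so
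\begin{equation}\label{viol}
|D(\phi_e)|\le2^{|E|}\eta .
\end{equation}

{\it Step 3: approximate positivity.} Let $g=\sum_ag_a$, where $g_a$ is real and does not depend on $z_a$. We show that
\begin{equation}\label{almost}
D(g^2)\ge-\eta N\sum_{\sigma\ne0}\sum_aP_\sigma(g_a^2).
\end{equation}
For a character $\kappa$ of $\cN$, let $g_a^\kappa$ be the part of the Fourier expansion of $g_a$ on $Z$ formed by the characters that restrict to $\kappa$. Put $g^\kappa=\sum_ag_a^\kappa$. Parts with different $\kappa$ are orthogonal for every $\cN$-invariant measure. So it suffices to prove \eqref{almost} for a fixed $\kappa$, with $|g^\kappa|^2$ and $|g_a^\kappa|^2$ in place of the squares. Below, $a$ and $b$ range over the indices with nonzero parts.

Choose a character $\chi_a$ occurring in $g_a^\kappa$. It does not depend on $z_a$. By Step 1, $g_a^\kappa=\chi_aG_a$ for a function $G_a$ of $u_{X_a}$. Fix a character $\chi$ of $Z$ extending $\kappa$. Then $\chi_a\overline\chi$ is trivial on $\cN$, so it equals $\theta_a\circ\partial$ for some character $\theta_a(u)=\prod_e\theta_{a,e}(u_e)$ of $U^E$. Define characters of $U$ by $\tau_{ab}=\theta_{a,ab}\overline{\theta_{b,ab}}$ for $a\ne b$, and $\tau_{aa}=1$. On $U^E$ put
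\[
\Psi_{ab}(u)=\overline{\tau_{ab}\Big(\sum_eu_e\Big)}\ \theta_a(u)G_a(u)\ \overline{\theta_b(u)G_b(u)} .
\]
For $a\ne b$, the coordinate $u_{ab}$ cancels from the character factors. So in all cases $\Psi_{ab}$ is the product of a function of $u_{X_a}$ with modulus $|G_a|$ and a function of $u_{X_b}$ with modulus $|G_b|$. Thus \eqref{key} applies to it. On the image of $\partial$ we have $\sum_eu_e=0$, so $\sum_{a,b}\Psi_{ab}(\partial z)=|g^\kappa(z)|^2$.

Now we use the freedom to choose $s$ in \eqref{key}. The conditions $\tau_{ab}(s)=1$ are at most $|E|$ homogeneous linear equations over $\F_3$, and $\dim V=|E|+1$. Hence they have a solution $s\in S$. On the support of $\nu_s$,
\[
\sum_{a,b}\Psi_{ab}=\Big|\sum_a\theta_aG_a\Big|^2\ge0 .
\]
Summing \eqref{key} over $a,b$ gives
\[
D(|g^\kappa|^2)\ge-\eta\sum_{\sigma\ne0}\Big(\sum_a\|g_a^\kappa\|_{P_\sigma}\Big)^2\ge-\eta N\sum_{\sigma\ne0}\sum_aP_\sigma(|g_a^\kappa|^2),
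\]
as required.

{\it Step 4: exact positivity.} Fix a point of $Z$. For $T\subset[N]$, let $z^T$ be obtained from $z$ by resetting the coordinates in $T$ to those of that point. Every $g\in\cJ_{N-1}(Z)$ satisfies $\sum_T(-1)^{|T|}g(z^T)=0$. So $g=\sum_ag_a$, where
\[
g_a(z)=-\sum_{T\ne\emptyset,\ \min T=a}(-1)^{|T|}g(z^T)
\]
does not depend on $z_a$. Let $\mu$ be the law of $z^T$ when $\sigma\ne0$ and $T\ne\emptyset$ are uniform and $z$ is drawn from $P_\sigma$. The Cauchy--Schwarz inequality and \eqref{almost} give
\[
D(g^2)\ge-\eta'\mu(g^2),\qquad\eta'=N4^N2^{|E|}\eta .
\]
Thus $L=(D+\eta'\mu)/(1+\eta')$ is a pseudo-expectation of level $N-1$. By \eqref{viol}, $L(\phi_e)\le2\eta'$. Choose $\eta$ so that $2\eta'\le\eta_0$.
\end{proof}

\subsection{General patterns}

We now place a copy of this system on every subpattern that is not thin, and impose all the copies at once.

\begin{pro}\label{gap}
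Let $k\ge\|\Dt\|$ and $\eta>0$. There are finite sets $Z_1,\dots,Z_n$, functions $\phi_i(z_{\Dt_i})$ with values in $\{0,1\}$, and a pseudo-expectation $L$ of level $k$ on $Z=\prod_vZ_v$, such that
\begin{enumerate}
\item[(i)] for every $z\in Z$, the set $\{i:\phi_i(z)=0\}$ is $k$-thin;
\item[(ii)] $L(\phi_i)\le\eta$ for every $i\in[m]$.
\end{enumerate}
\end{pro}
\begin{proof}
Fix $H\subset[m]$ that is not $k$-thin. Take a bramble $B_1,\dots,B_N$ of $G_H$ such that every set of at most $k$ vertices misses some member. Then $N\ge k+1\ge3$. Apply Proposition~\ref{clique} with a small $\eta_0$, and call the resulting objects $Y_a$, $\phi_{ab}$ and $L'$. Put
\[
Z^H_v=\prod_{a:\,v\in B_a}Y_a ,
\]
where an empty product is a point. So vertex $v$ holds a copy of the $a$-th variable whenever $v\in B_a$. For $i\in H$, set $\phi_i^H=0$ if the copies held in $\Dt_i$ of each variable agree, and $\phi_{ab}=0$ on all pairs of variables represented in $\Dt_i$. Otherwise set $\phi_i^H=1$.

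The functions $\phi_i^H$, $i\in H$, have no common zero. At such a zero all copies of the $a$-th variable would agree, since $B_a$ is connected. Any two members of the bramble meet a common $\Dt_i$ with $i\in H$. So every $\phi_{ab}$ would vanish, which is impossible.

Let $L^H$ be the image of $L'$ under the map $\prod_aY_a\to Z^H=\prod_vZ_v^H$ that makes all copies equal. A $k$-junta on $Z^H$ pulls back to a function omitting some $Y_a$, so $L^H$ has level $k$. The pullback of $\phi_i^H$ is at most the sum of those $\phi_{ab}$ for which $B_a$ and $B_b$ meet $\Dt_i$. The difference is a nonnegative $(N-1)$-junta, because $|\Dt_i|\le k$. Hence $L^H(\phi_i^H)\le N^2\eta_0$. Choose $\eta_0$ so that this is at most $2^{-m}\eta$.

Now let $H$ range over all subsets of $[m]$ that are not $k$-thin, and define
\[
Z_v=\prod_HZ_v^H,\qquad L=\bigotimes_HL^H,\qquad\phi_i=\max_{H\ni i}\phi_i^H,
\]
with an empty maximum equal to $0$. The set $\{i:\phi_i(z)=0\}$ cannot be one of these $H$, so (i) holds. Every $k$-junta on $Z$ is a linear combination of products of $k$-juntas on the factors $Z^H$. Thus $\cJ_k(Z)\subset\bigotimes_H\cJ_k(Z^H)$. A tensor product of positive semidefinite forms is positive semidefinite, so $L$ has level $k$. Finally, $\sum_{H\ni i}\phi_i^H-\phi_i$ is a nonnegative $k$-junta, which gives (ii).
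\end{proof}

The level just below $\|\Dt\|$ needs a separate, simpler construction.

\begin{lem}\label{low}
Let $k=\|\Dt\|-1$ and $|\Dt_1|=\|\Dt\|$. There are finite sets $Z_v$, a function $\phi_1(z_{\Dt_1})\in\{0,1\}$ and a pseudo-expectation $L$ of level $k$ for which $L(\phi_1)$ is below any prescribed real number.
\end{lem}
\begin{proof}
For $v\in\Dt_1$ let $z_v=(\sigma_v,t_v)\in\{\pm1\}\times\F_2^p$. Let the other $Z_v$ be points. Put
\[
\chi(z)=\prod_{v\in\Dt_1}\sigma_v\prod_{u<v\text{ in }\Dt_1}(-1)^{\langle t_u,t_v\rangle}.
\]
Grouping Efron--Stein components, write $g\in\cJ_k$ as an orthogonal sum $\sum_{v\in\Dt_1}g_v$, where $g_v$ does not depend on $z_v$. Averaging over $\sigma_v$ gives $\E\chi g_v^2=0$. For $u\ne v$, fix the other coordinates and use the orthogonality of the Hadamard matrix. This gives $|\E\chi g_ug_v|\le2^{-p/2}(\E g_u^2\,\E g_v^2)^{1/2}$. So $\lambda|\E\chi g^2|\le\E g^2$ for $\lambda=2^{p/2}/\|\Dt\|$, and $L(g)=\E(1-\lambda\chi)g$ has level $k$. For $\phi_1=(1+\chi)/2$ we get $L(\phi_1)=(1-\lambda)/2$. Take $p$ large.
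\end{proof}

\subsection{From pseudo-expectations to SDPs}

A {\it table} is an array $y=(y_{v,l})$ with $y_{v,l}\in Z_v$ for $v\in[n]$ and $l\in[q]$. An index $j\in[q]^n$ selects the point $y[j]=(y_{v,j_v})_v\in Z$. The next lemma follows the method of \cite{LRS}: form a test matrix from the pseudo-expectation, evaluate it on the square of a low degree matrix polynomial, and reduce the degree by a random restriction. We need the exponent $k+1$ and a bound on a probability, so we give a full proof.

\begin{lem}\label{lift}
Let $h$ be a real function on $Z$, and let $L$ be a pseudo-expectation of level $k$ with $L(h)<0$. There are $c,C>0$ with the following property for all $q,R\ge1$. Let $A_j\in\cS^R_+$, $j\in[q]^n$, be not all zero. Call a table $y$ certified if some $B\succeq0$ satisfies $h(y[j])=A_j\bullet B$ for all $j$. Then a uniformly random table is certified with probability at most
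\[
CR\exp\big(-c\,q\,R^{-1/(k+1)}\big).
\]
\end{lem}
\begin{proof}
Scale $h$ so that $|h|\le1$, and put $\beta=-L(h)$. Let $D$ be the density of $L$ with respect to the uniform distribution, and let $\Lambda=\max|D|$. Then $0<\beta\le\Lambda$.

Restrict to the range of $\E_jA_j$ and apply a congruence, so that $\E_jA_j=I$, of order at most $R$. For a certified table we then have $\tr B=\E_jh(y[j])\le1$. The set $J=\{j:\tr A_j\le2R\}$ contains at least half of all indices. Put $A'_j=A_j$ for $j\in J$ and $A'_j=0$ otherwise, and define
\[
F(y)=\E_j\,D(y[j])A'_j,\qquad X(y)=\E_j\,\mathbf 1_J(j)\,D(y[j])\,h(y[j]).
\]
Then $-\Lambda I\preceq F\preceq\Lambda I$, and $X(y)=F(y)\bullet B$ when $y$ is certified.

For each $j$ the point $y[j]$ is uniform, so $\E X\le-\beta/2$. Changing one of the $nq$ entries of $y$ changes $X$ by at most $2\Lambda/q$. By the bounded differences inequality \cite{McD}, $X>-\beta/4$ has probability at most $\exp(-\beta^2q/(32n\Lambda^2))$. A certified table with $X\le-\beta/4$ has $\lambda_{\min}(F)\le-\beta/4$. So it remains to bound
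\[
p=\Prob\big[\lambda_{\min}(F(y))\le-\beta/4\big].
\]

For an integer $\ell\ge0$ let $P(y)=(\Lambda I-F(y))^\ell$ and $\Theta=\E\tr P^2$. Each entry of $P$ is a sum of functions of at most $n\ell$ table entries. So its Efron--Stein decomposition $P=\sum_TP_T$ involves only sets $T\subset[n]\times[q]$ with $|T|\le n\ell$. For each $j$ write $P=P'_j+P''_j$, where $P''_j$ collects the sets $T$ containing at least $k+1$ of the pairs $(v,j_v)$. For fixed $T$ and random $j$, this event has probability at most $(n\ell/q)^{k+1}$. By orthogonality and $A'_j\preceq2RI$,
\[
\E_{j,y}\|A_j'^{1/2}P''_j\|_F^2\le b^2\Theta,\qquad b^2=2R(n\ell/q)^{k+1}.
\]
Also $\E_{j,y}\|A_j'^{1/2}P\|_F^2\le\Theta$, since $\E_jA'_j\preceq I$.

Fix $j$ and all table entries other than $y[j]$. Then every entry of $A_j'^{1/2}P'_j$ lies in $\cJ_k(Z)$ as a function of $y[j]$. Hence $\E_yD(y[j])\|A_j'^{1/2}P'_j\|_F^2\ge0$. Use the inequality $\big|\|u\|^2-\|u-u'\|^2\big|\le2\|u\|\|u'\|+\|u'\|^2$ and the Cauchy--Schwarz inequality to obtain
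\[
\E\tr(FP^2)=\E_{j,y}D(y[j])\|A_j'^{1/2}P\|_F^2\ge-\Lambda(2b+b^2)\Theta .
\]

Take $\ell=\lfloor c_1qR^{-1/(k+1)}\rfloor$, with a constant $c_1>0$ so small that $\Lambda(2b+b^2)\le\beta/8$. Then
\[
\E\sum_\lambda(\lambda+\beta/8)(\Lambda-\lambda)^{2\ell}\ge0,
\]
where $\lambda$ runs over the eigenvalues of $F(y)$. The positive terms contribute at most $2\Lambda R(\Lambda+\beta/8)^{2\ell}$. The terms with $\lambda\le-\beta/4$ contribute at most $-p\,(\beta/8)(\Lambda+\beta/4)^{2\ell}$. Therefore
\[
p\le\frac{16\Lambda}\beta\,R\,\Big(\frac{\Lambda+\beta/8}{\Lambda+\beta/4}\Big)^{2\ell},
\]
and the lemma follows.
\end{proof}

\subsection{The optimal size}

\begin{thm}\label{lower}
Let $k\ge\|\Dt\|-1$ and $0\le\eps<\dt_k$. There are $c,C>0$, depending only on $\Dt,w,k,\eps$, and for each $d$ a random polynomial $f\in\mathcal P_d$, such that every semidefinite relaxation $M$ of size $R$ satisfies
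\[
\Prob[\,f^*-f_M\le\eps\,]\le CR\exp\big(-c\,d\,R^{-1/(k+1)}\big).
\]
\end{thm}
\begin{proof}
We first find $\phi=\sum_iw_i\phi_i$ and $L$ of level $k$ with $L(\phi)<\min\phi-\eps$. If $k\ge\|\Dt\|$, Proposition~\ref{gap} gives $\min\phi\ge\dt_k$ and $L(\phi)\le\eta|w|$, and we take $\eta$ small. If $k=\|\Dt\|-1$, we use Lemma~\ref{low} and set the other $\phi_i$ to zero. Fix $\gamma$ with
\[
L(\phi)<\gamma<\min\phi-\eps .
\]

Let $q=\lfloor d/(2\|\Dt\|)\rfloor$. By enlarging $C$, we may assume $q\ge1$. Let $t_1,\dots,t_q$ be the zeros of the Chebyshev polynomial $T_q$. The Hermite--Fej\'er polynomials \cite{Che}
\[
p_l(x)=(1-t_lx)\Big(\frac{T_q(x)}{q(x-t_l)}\Big)^2,\qquad l\in[q],
\]
have degree at most $2q-1$, are nonnegative on $[-1,1]$, and sum to $1$. Moreover $p_l(t_l)=1$, and $p_l$ vanishes at the other nodes. For a uniformly random table $y$ put
\[
f_i(x_{\Dt_i})=w_i\sum_{j\in[q]^{\Dt_i}}\phi_i(y[j])\prod_{v\in\Dt_i}p_{j_v}(x_v).
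\]
Then $f=\sum_if_i\in\mathcal P_d$. Every value of $f$ on the box is a convex combination of values of $\phi$, so $f^*\ge\min\phi$. At the grid point $x^j=(t_{j_1},\dots,t_{j_n})$ we have $f(x^j)=\phi(y[j])$.

If $f^*-f_M\le\eps$, then $f_M>\gamma$. So $f-\gamma'=W\bullet M$ for some $\gamma'\ge\gamma$ and $W\succeq0$, and
\[
\phi(y[j])-\gamma=\big(M(x^j)\oplus1\big)\bullet\big(W\oplus(\gamma'-\gamma)\big)\qquad\text{for all }j.
\]
Apply Lemma~\ref{lift} with $h=\phi-\gamma$ and the matrices $A_j=M(x^j)\oplus1$ of order $R+1\le2R$.
\end{proof}

\begin{thm}\label{main}
Fix a pattern $\Dt$ with $\|\Dt\|\ge2$ and positive weights $w$, and suppose $\dt_k<\eps<\dt_{k-1}$. There are $c,C>0$, depending only on $\Dt,w,\eps$, such that for all $d\ge2$
\[
c\,(d/\log d)^k\le R(d,\eps)\le C\,d^k .
\]
The upper bound is attained by \eqref{sos} with $r=O(d)$. Moreover, suppose a list of $2^b$ relaxations of size at most $R$ contains, for each $f\in\mathcal P_d$, one whose error on $f$ is at most $\eps$. Then $R\ge c\,\big(d/(b+\log d)\big)^k$.
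\end{thm}
\begin{proof}
The hypothesis implies $\|\Dt\|\le k\le n$, so the upper bound follows from Theorem~\ref{upper}. For a list as in the statement, Theorem~\ref{lower} at level $k-1$ and the union bound give
\[
1\le2^b\,C'R\exp(-c'dR^{-1/k}).
\]
If $R\le d^k$, taking logarithms gives $dR^{-1/k}=O(b+\log d)$. If $R>d^k$, there is nothing to prove. The case $b=0$ is the lower bound for $R(d,\eps)$.
\end{proof}

\begin{remark}
Raising the order $r$ with the same blocks cannot remove the error $\dt_k$. In the proof of Theorem~\ref{lower}, take $q\ge\max_v|Z_v|$ and a table whose $v$-th row lists all of $Z_v$. This identifies $Z$ with a product of nodes, on which $f=\phi$. Each term of a certificate in \eqref{sos} restricts to a nonnegative $k$-junta on $Z$, so $f_{k,r}\le L(\phi)$ for all $r$. Together with Theorem~\ref{upper}, this gives
\[
\sup_d\ \sup_{f\in\mathcal P_d}\ \lim_{r\to\infty}(f^*-f_{k,r})=\dt_k\qquad(\|\Dt\|\le k\le n).
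\]
\end{remark}

\section{Examples and applications}

\subsection{Some sparsity patterns}

In these examples the $\Dt_i$ are the edges of a graph and all $w_i=1$.

\begin{exm}
The $2$-thin sets are the forests. So a connected graph has $\dt_2=m-n+1$. By Remark~\ref{few}, any error above $m-n+1$ is achieved at size $O(d^2)$ with the edges as blocks, which is the original choice of \cite{ND}. Any smaller fixed error requires size $\Omega((d/\log d)^3)$. For a cycle, $R(d,\eps)=d^{2+o(1)}$ when $\eps>1$, and $R(d,\eps)=d^{3+o(1)}$ when $0<\eps<1$.
\end{exm}

\begin{exm}
A graph on $n\ge k$ vertices with treewidth less than $k$ has at most $(k-1)n-\binom k2$ edges, and this number is attained. So the complete graph has $\dt_k=\binom{n-k+1}2$ for $2\le k\le n$. For $3\le k\le n$,
\[
\binom{n-k+1}2<\eps<\binom{n-k+2}2\qquad\Longrightarrow\qquad R(d,\eps)=d^{k+o(1)} .
\]
Every exponent from $2$ to $n$ occurs.
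\end{exm}

\begin{exm}
Consider the $N\times N$ grid, with $n=N^2$ and $2\le k\le N/2$. Cutting it into strips of width $k-1$ gives $\dt_k\le n/(k-1)$. It also contains $\lfloor N/(2k)\rfloor^2$ disjoint grids of side $2k$. Each has treewidth $2k$, and deleting an edge lowers treewidth by at most one. So $\dt_k\ge n/(16k)$. Hence, for small $\theta>0$ and $N$ large compared with $1/\theta$, an error of $\theta$ per variable requires and can be achieved with size $d^{\Theta(1/\theta)}$ as $d\to\infty$. Every chordal extension has a clique of at least $N+1$ variables.
\end{exm}

\subsection{Constraint satisfaction problems}

A Max-CSP with pattern $\Dt$ and alphabet $[q]$ asks for the maximum $g^*$ of $g(j)=\sum_ig_i(j_{\Dt_i})$ over $j\in[q]^n$, where the $g_i$ are arbitrary nonnegative functions. A relaxation $M:[q]^n\to\cS^R_+$ gives the upper bound
\[
g^M=\inf\{\gamma:\ \gamma-g=W\bullet M\text{ for some }W\succeq0\}.
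\]
It has {\it ratio} $\alpha$ if $\alpha g^M\le g^*$ for all such $g$. For $k\ge\|\Dt\|$, the minimax theorem allows us to define
\begin{equation}\label{alpha}
\alpha_k(\Dt)=\min_{w\ge0,\ |w|=1}\ \max_{H\ k\text{-thin}}\ \sum_{i\in H}w_i=\max_{\mathbf H}\ \min_i\ \Prob[i\in\mathbf H],
\end{equation}
where $\mathbf H$ ranges over random $k$-thin sets. Singletons are $k$-thin, so $\alpha_k>0$. The first half of the next theorem is essentially the Sherali--Adams guarantee of \cite{RWZ}. The second half shows that its constant is exact for all SDPs.

\begin{thm}\label{csp}
Fix $\Dt$ and let $\|\Dt\|\le k\le n$. There is a linear relaxation of size $\binom nkq^k$ with ratio $\alpha_k(\Dt)$. For each fixed $\alpha>\alpha_k(\Dt)$, every semidefinite relaxation with ratio $\alpha$ has size $\Omega((q/\log q)^{k+1})$ as $q\to\infty$.
\end{thm}
\begin{proof}
Let $\mathbf H$ be optimal in \eqref{alpha}. Then
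\[
g^*-\alpha_kg=\E_{\mathbf H}\Big[g^*-\sum_{i\in\mathbf H}g_i\Big]+\sum_i\big(\Prob[i\in\mathbf H]-\alpha_k\big)g_i .
\]
By Lemma~\ref{elim}, the right side is a sum of nonnegative $k$-juntas. So we may take $M$ diagonal, with the indicators of all assignments to $k$ variables as its entries.

For the lower bound, let $w$ be optimal in \eqref{alpha}, and fix $\gamma$ with $\alpha_k/\alpha<\gamma<1$. Apply Proposition~\ref{gap} with $\eta<1-\gamma$, and put $\phi=\sum_iw_i\phi_i$. Each table $y$ gives the instance
\[
g(j)=\sum_iw_i\big(1-\phi_i(y[j])\big)=1-\phi(y[j]),
\]
which has $g^*\le\alpha_k$. If $M$ has ratio $\alpha$, then $g^M<\gamma$. So every table is certified for $h=\phi-(1-\gamma)$ and $A_j=M(j)\oplus1$. Since $L(h)<0$, Lemma~\ref{lift} gives the bound as in Theorem~\ref{main}.
\end{proof}

For the complete graph, symmetry gives $\alpha_k=\big((k-1)n-\binom k2\big)/\binom n2\le2k/n$. So SDPs of size $q^{O(1)}$, with an exponent independent of $n$, lose a factor linear in $n$ on Max-2-CSP with $n$ variables and large alphabets. For comparison, Dinur and Manurangsi \cite{DM} proved hardness within a factor $n^{1-o(1)}$ for polynomial time algorithms under the exponential time hypothesis.

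A class $\mathcal G$ of graphs is {\it fractionally treewidth-fragile} if $\inf_{G\in\mathcal G}\alpha_k(G)\to1$ as $k\to\infty$. Here the pattern of a graph is its edge set, assumed nonempty. The definition in \cite{Dvo} deletes a random set of vertices instead of edges, and the two are equivalent. In one direction, delete the edges at the deleted vertices. In the other, $\alpha_{k_0}\ge\frac12$ bounds the edge density of all subgraphs by $2k_0$. So there is an orientation with outdegrees at most $2k_0$, and one deletes the tail of each deleted edge.

\begin{cor}\label{fragile}
For every class $\mathcal G$ of graphs, the following are equivalent. Here $n$ is the number of vertices of $G$.
\begin{enumerate}
\item[(i)] $\mathcal G$ is fractionally treewidth-fragile.
\item[(ii)] For each $\alpha\in(0,1)$ there is $a$ such that, for all $G\in\mathcal G$ and all $q$, Max-2-CSP on $G$ has a semidefinite relaxation with ratio $\alpha$ and size at most $(nq)^a$.
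\item[(iii)] For each $\theta>0$ there is $a$ such that, for all $G\in\mathcal G$, all positive weights $w$ and all $d\ge1$, we have $R(d,\theta|w|)\le(nd)^a$.
\end{enumerate}
\end{cor}
\begin{proof}
By \eqref{alpha}, $\dt_k(G,w)\le(1-\alpha_k(G))|w|$. So (i) implies (ii) by Theorem~\ref{csp}, and (iii) by Theorem~\ref{upper}. In both we replace $k$ by $n$ if $n<k$.

Suppose (i) fails. Since $\alpha_k$ is nondecreasing in $k$, there is $\theta\in(0,1)$ such that for every $k\ge2$ some $G\in\mathcal G$ has $\alpha_k(G)<1-\theta$. By continuity, this graph has positive weights with $\dt_k>\theta|w|$. Given $a$, take $k\ge a$, fix this $G$, and let $q$ or $d$ grow. Theorem~\ref{csp} contradicts (ii) for $\alpha=1-\theta$, and Theorem~\ref{lower} contradicts (iii).
\end{proof}

\section{Conclusions and discussions}

For sums of small polynomials on a box, with a fixed pattern and growing degree, sparse SOS relaxations attain the best size exponent among all semidefinite relaxations at every positive error other than the thresholds $\dt_k$. The results also say how to choose the blocks. One removes a set of summands of least total range so that the rest has treewidth less than $k$. One then takes a chordal extension of the rest, and keeps the removed summands as blocks of their own.

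Several questions remain. The bounds differ by a factor $(\log d)^k$, and we have not determined $R(d,\eps)$ when $\eps$ equals one of the $\dt_k$. The constants in the lower bounds depend on the pattern and are very poor, since the sets $Z_v$ are very large. So the theorems say nothing about a fixed small degree, such as the quartics in the experiments of \cite{ND}, or about typical instances. They also do not cover relaxations whose constraints depend freely on $f$, such as those using the gradient ideal. Finding the optimal trade-off at fixed degree, as the number of variables grows, is an important problem for future work.

\end{document}
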